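\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\tX}{\widetilde{\Xi}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the tracking bounds for compressed-communication distributed LMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the tracking of a randomly drifting parameter by sensors that exchange compressed messages. Gan, Chen and Wang proved that their differentially compressed least mean squares (LMS) algorithm is mean-square stable under cooperative excitation, with explicit steady-state bounds. We give a short, self-contained proof of their result. A three-term splitting, averaged over all pairs of sensors, lets us apply the excitation condition directly to each local error. An energy identity then turns the resulting estimate into a telescoping sum. The proof needs no eigenvalue estimate for the network information matrix and no multi-step expansion of the error recursion. It keeps the original assumptions on the data, so the regressors may be dependent and nonstationary, and it yields smaller bounds over a larger range of gains. An example shows that the constant in the gain condition cannot be increased.
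\end{abstract}

\noindent\textbf{Keywords}\quad distributed LMS, parameter tracking, randomized compression, cooperative excitation, energy identity

\section{Introduction}

Distributed LMS algorithms allow a sensor network to follow an unknown parameter through local measurements and messages between neighbors \cite{LopesSayed,Sayed}. Two features of applications complicate their analysis. Regressors produced by a feedback loop are in general neither independent nor stationary, and links of limited capacity force the sensors to compress what they send.

For a single sensor, general regressors are handled through excitation over time windows. Deterministic results go back to Sondhi and Mitra \cite{SondhiMitra} and Weiss and Mitra \cite{WeissMitra}, and Guo \cite{Guo1990,Guo1994} developed a stochastic theory based on conditional expectations. A standard idea in this literature is to compare the error inside a window with its value at the start of the window. For networks, Chen et al.\ \cite{Chen} proved exponential stability under a deterministic cooperative excitation condition, and Xie and Guo \cite{XieGuoA,XieGuoB} treated consensus LMS under a stochastic one. Network analyses commonly pass through the smallest eigenvalue of a windowed information matrix that combines the local regressors with the graph Laplacian; see also \cite{Lorenz,WangLiZhang}.

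Recently, Gan, Chen and Wang \cite{GCW} extended this theory to compressed communication. They introduced the compressed-communication distributed LMS (CC-DLMS) algorithm and bounded its steady-state tracking error. Their proof, the only one we know of, adds two main components to a one-step dissipation inequality. The first is an eigenvalue estimate of the kind just described, quoted from Xie and Guo. The second expands the error recursion over a window into four sums, for adaptation, compression error, noise and parameter drift. These sums are estimated separately and substituted back into a multi-step conditional inequality.

In this paper, we replace both components by one elementary inequality. We test the error of one sensor at the start of a window against the regressor of another sensor inside the window. The result splits into a local prediction error, a disagreement between the two sensors, and a displacement in time. Averaged over all pairs of sensors, the first two terms are controlled by the dissipation of the algorithm, and the third by its squared increments. Both quantities appear in the one-step energy identity, so their sums are bounded by telescoping. This proves Theorems 1 and 2 of \cite{GCW} with smaller constants and a weaker gain condition. We retain from \cite{GCW} the error equations, the one-step moment calculation, the classical comparison with the start of the window, and the passage from the auxiliary error to the tracking error.

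Sections \ref{sec:problem} and \ref{sec:algorithm} recall the model and the algorithm. Section \ref{sec:stability} establishes two lemmas and states the theorems, which are proved in Section \ref{sec:proofs}. An example follows in Section \ref{sec:example}, and Section \ref{sec:conclusion} contains closing comments.

\section{Problem formulation}\label{sec:problem}

\subsection{Basic notations}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. We write $\col\{u_i\}$ for the stack of $u_1,\dots,u_n$, and $\diag\{X_i\}$ for the block-diagonal matrix with blocks $X_1,\dots,X_n$. Two square-integrable random vectors $u,w$ are called orthogonal if $\E[u^\top w]=0$.

\subsection{Communication topology}
There are $n\ge2$ sensors, linked by an undirected graph $\mathcal G$ whose weight matrix $\mathcal A=[a_{il}]$ is symmetric and stochastic. Put $\mathcal L=I-\mathcal A$ and $\mathscr L=\mathcal L\otimes I_m$. The spectrum of $\mathcal A$ lies in $[-1,1]$, so $0\le\mathscr L\le2I$. Let $\lambda$ be the second smallest eigenvalue of $\mathcal L$, denoted by $\ell_{m+1}$ in \cite{GCW}. Since $\mathcal L$ annihilates constant vectors, every $u=\col\{u_i\}\in\R^{mn}$ with average $\bar u=\frac1n\sum_iu_i$ satisfies
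\begin{equation}\label{eq:graph}
u^\top\mathscr Lu\ \ge\ \lambda\sum_{i=1}^n\|u_i-\bar u\|^2\ =\ \frac{\lambda}{2n}\sum_{i,l=1}^n\|u_i-u_l\|^2 .
\end{equation}
This pairwise form of the spectral gap goes back to Fiedler \cite{Fiedler}.

\subsection{Observation model}
At time $k\ge0$, sensor $i$ obtains a regressor $x_{k,i}\in\R^m$ and a scalar output $y_{k,i}$, where
\begin{equation}\label{eq:model}
y_{k,i}=x_{k,i}^\top\xi_k+d_{k,i},\qquad \xi_{k+1}=\xi_k+\gamma\omega_{k+1}.
\end{equation}
Here $\xi_k\in\R^m$ is the parameter to be tracked, $d_{k,i}$ is noise, and the constant $\gamma$ scales the random drift $\omega_{k+1}$.

\section{Compressed-communication distributed LMS algorithm}\label{sec:algorithm}

\subsection{Compression operators}
Messages pass through a random map $Q:\R^m\to\R^m$, such as an unbiased quantizer or sparsifier.

\begin{assumption}\label{as:Q}
There is $\rho\ge0$ such that $\E Q(u)=u$ and $\E\|Q(u)-u\|^2\le\rho\|u\|^2$ for every fixed $u\in\R^m$. Each call of $Q$ uses fresh randomness.
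\end{assumption}

\subsection{Algorithm description}
Fix gains $\zeta,\mu,\nu>0$. In the CC-DLMS algorithm of \cite{GCW}, sensor $i$ keeps an estimate $\hat\xi_{k,i}$ and an auxiliary state $q_{k,i}$, with $q_{0,i}=0$. It forms $\delta_{k,i}=\hat\xi_{k,i}-q_{k,i}$, broadcasts $Q(\delta_{k,i})$, and computes
\begin{align}
q_{k+1,i}&=q_{k,i}+\zeta Q(\delta_{k,i}),\label{eq:alg1}\\
\hat\xi_{k+1,i}&=q_{k+1,i}+\mu\left[\frac{x_{k,i}\,(y_{k,i}-x_{k,i}^\top q_{k+1,i})}{1+\|x_{k,i}\|^2}-\nu\sum_{l=1}^na_{li}(q_{k+1,i}-q_{k+1,l})\right].\label{eq:alg2}
\end{align}
Its neighbors recover $q_{k+1,i}$ by running \eqref{eq:alg1} on the messages they receive.

\subsection{Recursive tracking error}
The auxiliary error is $\tq_k=\col\{\tq_{k,i}\}$ with $\tq_{k,i}=q_{k+1,i}-\xi_k$, and the tracking error is $\tX_k=\col\{\hat\xi_{k,i}-\xi_k\}$. Set
\begin{gather*}
\varphi_{k,i}=\frac{x_{k,i}}{\sqrt{1+\|x_{k,i}\|^2}},\qquad
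G_k=\diag\{\varphi_{k,i}\varphi_{k,i}^\top\}+\nu\mathscr L,\qquad
L_k=\diag\Big\{\frac{x_{k,i}}{1+\|x_{k,i}\|^2}\Big\},\\
\delta_k=\col\{\delta_{k,i}\},\qquad e_k=\col\{Q(\delta_{k,i})-\delta_{k,i}\},\qquad D_k=\col\{d_{k,i}\},\qquad\Omega_k=1_n\otimes\omega_k .
\end{gather*}
These definitions give
\begin{equation}\label{eq:bounds}
\|\varphi_{k,i}\|\le1,\qquad\|L_k\|\le1,\qquad0\le G_k\le(1+2\nu)I .
\end{equation}
In \eqref{eq:alg2} we have $y_{k,i}-x_{k,i}^\top q_{k+1,i}=d_{k,i}-x_{k,i}^\top\tq_{k,i}$ and $q_{k+1,i}-q_{k+1,l}=\tq_{k,i}-\tq_{k,l}$. Hence \eqref{eq:model}--\eqref{eq:alg2} become
\begin{align}
\delta_{k+1}&=-\mu G_k\tq_k+\mu L_kD_k,\label{eq:delta}\\
\tq_{k+1}-\tq_k&=\zeta\delta_{k+1}+\zeta e_{k+1}-\gamma\Omega_{k+1},\label{eq:increment}\\
\tX_{k+1}&=(I-\mu G_k)\tq_k+\mu L_kD_k-\gamma\Omega_{k+1}.\label{eq:Xi}
\end{align}

\section{Stability analysis of the CC-DLMS algorithm}\label{sec:stability}

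The remaining assumptions are also those of \cite{GCW}. They refer to the filtration
\[
\F_k=\sigma\{x_{j,i},\,q_{j+1,i},\,d_{j-1,i},\,\omega_j:\ 1\le i\le n,\ j\le k\}.
\]
As is implicit in \cite{GCW}, the initial data $\xi_0,\hat\xi_{0,i},d_{0,i},\omega_1$ are square integrable, and $\xi_0$ is deterministic or included in $\F_0$. Thus $\tq_k$, $G_k$ and $L_k$ are $\F_k$-measurable.

\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is connected, that is, $\lambda>0$.
\end{assumption}

\begin{assumption}[Cooperative excitation]\label{as:exc}
For some integer $h\ge1$ and some $\beta\in(0,1)$,
\[
\E\left[\frac1n\sum_{i=1}^n\sum_{k=t+1}^{t+h}\varphi_{k,i}\varphi_{k,i}^\top\,\Bigg|\,\F_t\right]\ge\beta(h+1)I_m\quad\text{a.s. for all }t\ge1 .
\]
\end{assumption}

\begin{assumption}\label{as:noise}
For all $k\ge1$ and all $i$, the variables $d_{k,i}$, $\omega_{k+1}$ and $d_{k,i}\omega_{k+1}$ have zero mean given $\F_k$. Moreover, $\E\|D_k\|^2\le c_d$ and $\E\|\Omega_{k+1}\|^2\le c_\omega$ for finite constants $c_d,c_\omega$.
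\end{assumption}

\begin{remark}\label{rem:orth}
Let $\bar\F_k=\sigma\{\F_k,D_k,\omega_{k+1}\}$. As in \cite[Remark 4]{GCW}, fresh randomness in Assumption \ref{as:Q} means that
\begin{equation}\label{eq:fresh}
\E[e_{k+1}\mid\bar\F_k]=0,\qquad\E[\|e_{k+1}\|^2\mid\bar\F_k]\le\rho\|\delta_{k+1}\|^2 .
\end{equation}
By induction on $k$, all vectors in \eqref{eq:delta}--\eqref{eq:Xi} are square integrable. By \eqref{eq:fresh} and Assumption \ref{as:noise}, for $k\ge1$ the vectors $L_kD_k$, $\Omega_{k+1}$ and $e_{k+1}$ are orthogonal to one another and to every square-integrable $\F_k$-measurable vector.
\end{remark}

The analysis involves three nonnegative scalar sequences: the energy, the dissipation and the squared increment,
\[
v_k=\E\|\tq_k\|^2,\qquad b_k=\E[\tq_k^\top G_k\tq_k],\qquad s_k=\E\|\tq_{k+1}-\tq_k\|^2 .
\]
We also abbreviate
\[
\eta=\zeta\mu,\qquad\kappa=\eta(1+\rho)(1+2\nu),\qquad\theta=1+\frac{2}{\lambda\nu},\qquad\sigma^2=\eta^2(1+\rho)c_d+\gamma^2c_\omega .
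\]
The first lemma is an energy relation of a kind familiar in adaptive filtering; cf.\ \cite{YousefSayed}.

\begin{lemma}\label{lem:energy}
Under Assumptions \ref{as:Q} and \ref{as:noise}, for every $k\ge1$,
\begin{equation}\label{eq:energy}
v_k-v_{k+1}=2\eta b_k-s_k,\qquad s_k\le\kappa\eta b_k+\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:delta}, \eqref{eq:increment} and Remark \ref{rem:orth}, $\E[\tq_k^\top(\tq_{k+1}-\tq_k)]=-\eta b_k$. Expanding the square of $\tq_k+(\tq_{k+1}-\tq_k)$ gives the identity. The same remark gives
\[
s_k\le\zeta^2(1+\rho)\E\|\delta_{k+1}\|^2+\gamma^2c_\omega\le\eta^2(1+\rho)\E\|G_k\tq_k\|^2+\sigma^2 ,
\]
and $G_k^2\le(1+2\nu)G_k$ by \eqref{eq:bounds}.
\end{proof}

The second lemma is the main step. It does not use the error recursion, and holds for any adapted square-integrable sequence in place of $\tq_k$.

\begin{lemma}\label{lem:pair}
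Under Assumptions \ref{as:graph} and \ref{as:exc}, for every $t\ge1$,
\begin{equation}\label{eq:pair}
\beta(h+1)\,v_t\le2\sum_{k=t}^{t+h}\big(\theta b_k+h^2s_k\big).
\end{equation}
\end{lemma}

\begin{proof}
For any two sensors $i,l$ and any $t<k\le t+h$, write
\[
\tq_{t,l}=\tq_{k,i}+(\tq_{k,l}-\tq_{k,i})+(\tq_{t,l}-\tq_{k,l}).
\]
Since $\frac1{2\theta}+\frac1{\theta\lambda\nu}+\frac12=1$ and $\|\varphi_{k,i}\|\le1$, the Cauchy--Schwarz inequality yields
\[
(\varphi_{k,i}^\top\tq_{t,l})^2\le2\theta(\varphi_{k,i}^\top\tq_{k,i})^2+\theta\lambda\nu\|\tq_{k,l}-\tq_{k,i}\|^2+2\|\tq_{t,l}-\tq_{k,l}\|^2 .
\]
Sum over $i,l$ and divide by $n$. By \eqref{eq:graph}, the first two terms on the right contribute at most $2\theta\,\tq_k^\top G_k\tq_k$. Therefore
\[
\frac1n\sum_{i,l=1}^n\E(\varphi_{k,i}^\top\tq_{t,l})^2\le2\theta b_k+2\E\|\tq_k-\tq_t\|^2\le2\theta b_k+2h\sum_{j=t}^{t+h}s_j ,
\]
because $\tq_k-\tq_t$ is a sum of at most $h$ increments. Now sum over $k=t+1,\dots,t+h$. Each $\tq_{t,l}$ is $\F_t$-measurable, so by Assumption \ref{as:exc} the left side is at least $\beta(h+1)\sum_l\E\|\tq_{t,l}\|^2=\beta(h+1)v_t$. As $b_t\ge0$, \eqref{eq:pair} follows.
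\end{proof}

We can now state the stability result for the auxiliary error. Part (ii) is Theorem 1 of \cite{GCW}.

\begin{theorem}\label{thm:q}
Let Assumptions \ref{as:Q}--\ref{as:noise} hold.

\emph{(i)} If $\kappa<2$, then $\tq_k$ is mean-square bounded and
\begin{equation}\label{eq:B}
\limsup_{k\to\infty}\E\|\tq_k\|^2\le B\triangleq\frac{2\theta/\eta+4h^2}{\beta(2-\kappa)}\,\sigma^2 .
\end{equation}

\emph{(ii)} In particular, let $\zeta(1+\rho)<2$, $\mu,\nu\in(0,1)$ and $\mu(1+2\nu)\le1$. Then \emph{(i)} applies and $B\le(c_2c_d+c_3c_\omega)/c_4$, where
\begin{gather*}
c_0=\zeta\mu[2-\zeta(1+\rho)],\qquad c_1=4\zeta^2(1+\rho)h(h+1),\qquad c_2=(h+1)\Big[\zeta^2\mu^2(1+\rho)+\frac{c_0c_1\mu}{2+c_1}\Big],\\
c_3=\gamma^2(h+1)\Big[1+\frac{4c_0h(h+1)}{(2+c_1)\mu}\Big],\qquad c_4=\frac{\lambda\nu(h+1)\beta c_0}{(2+\lambda\nu)(2+c_1)} .
\end{gather*}
\end{theorem}

Subsection \ref{sec:proof1} contains the proof. The bound carries over to the tracking error, and the last assertion below is Theorem 2 of \cite{GCW}.

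\begin{theorem}\label{thm:xi}
Let Assumptions \ref{as:Q}--\ref{as:noise} hold, with $\kappa<2$ and $\mu(1+2\nu)\le2$. Then $\tX_k$ is mean-square bounded and
\[
\limsup_{k\to\infty}\E\|\tX_k\|^2\le B+\mu^2c_d+\gamma^2c_\omega .
\]
Under the conditions of Theorem \ref{thm:q}\emph{(ii)}, the right side is at most $(c_2/c_4+\mu^2)c_d+(c_3/c_4+\gamma^2)c_\omega$.
\end{theorem}

This is proved in Subsection \ref{sec:proof2}.

\begin{remark}
The condition $\kappa<2$ restricts $\zeta$ and $\mu$ only through their product. Thus $\zeta(1+\rho)\ge2$ is allowed when $\mu$ is small enough.
\end{remark}

\begin{remark}
Formula \eqref{eq:old} below shows that the bound of \cite{GCW} has $8\theta h(h+1)/\mu$ where \eqref{eq:B} has $4h^2$. In \eqref{eq:B} this term is amplified neither by poor connectivity nor by a small step size. The reason is that the displacement in time enters Lemma \ref{lem:pair} without passing through $G_k$.
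\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:q}}\label{sec:proof1}

\begin{proof}
(i) Eliminating either $s_k$ or $b_k$ from \eqref{eq:energy} gives, respectively,
\[
(2-\kappa)\eta b_k\le v_k-v_{k+1}+\sigma^2,\qquad(2-\kappa)s_k\le\kappa(v_k-v_{k+1})+2\sigma^2 .
\]
Insert both bounds in \eqref{eq:pair}. The sum telescopes, and by the definition of $B$ the result is
\[
\alpha v_t\le v_t-v_{t+h+1}+\alpha B,\qquad\alpha\triangleq\frac{\beta(h+1)(2-\kappa)}{2(\theta/\eta+\kappa h^2)} .
\]
Here $0<\alpha<1$, since $\theta/\eta+\kappa h^2\ge1/\eta+\eta h^2\ge2h\ge h+1$. Thus $v_{t+h+1}-B\le(1-\alpha)(v_t-B)$ can be iterated, and
\[
v_{t+j(h+1)}\le B+(1-\alpha)^jv_t,\qquad1\le t\le h+1,\quad j\ge0 .
\]
This proves boundedness and \eqref{eq:B}.

(ii) We have $\kappa\le\zeta(1+\rho)<2$, so it remains to compare constants. Using $c_1+4c_0h(h+1)/\mu=8\zeta h(h+1)$, we find
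\[
\frac{c_2c_d+c_3c_\omega}{h+1}=\Big[1+\frac{4c_0h(h+1)}{(2+c_1)\mu}\Big]\sigma^2=\frac{2+8\zeta h(h+1)}{2+c_1}\,\sigma^2,\qquad\frac{c_4}{h+1}=\frac{\beta c_0}{\theta(2+c_1)} .
\]
Consequently
\begin{equation}\label{eq:old}
\frac{c_2c_d+c_3c_\omega}{c_4}=\frac{2\theta/\eta+8\theta h(h+1)/\mu}{\beta[2-\zeta(1+\rho)]}\,\sigma^2\ge B,
\end{equation}
because $\theta/\mu\ge1$ and $0<2-\zeta(1+\rho)\le2-\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:xi}}\label{sec:proof2}

\begin{proof}
We argue as in \cite{GCW}. The three terms in \eqref{eq:Xi} are orthogonal by Remark \ref{rem:orth}. Also $\|I-\mu G_k\|\le1$, by \eqref{eq:bounds} and $\mu(1+2\nu)\le2$. Hence $\E\|\tX_{k+1}\|^2\le v_k+\mu^2c_d+\gamma^2c_\omega$ for $k\ge1$, and all assertions follow from Theorem \ref{thm:q}.
\end{proof}

\section{An example}\label{sec:example}

We show that the number $2$ in the condition $\kappa<2$ cannot be replaced by a larger one. On any connected graph, take $m=1$, $\xi_k\equiv1$, $d_{k,i}\equiv0$, $\hat\xi_{0,i}=0$ and $x_{k,i}\equiv x\ne0$. Put $f=x^2/(1+x^2)$. Let $Q(u)$ equal $(1+\rho)u$ with probability $1/(1+\rho)$, and $0$ otherwise. Assumptions \ref{as:Q}--\ref{as:noise} hold with $h=1$ and $\beta=f/2$. Also $v_0=n$, and Lemma \ref{lem:energy} applies from $k=0$ since there is no noise or drift.

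Here $G_k\ge fI$, so $b_k\ge fv_k$ and
\[
s_k=\eta^2(1+\rho)\E\|G_k\tq_k\|^2\ge\kappa'\eta b_k,\qquad\kappa'\triangleq\frac{\kappa f}{1+2\nu}.
\]
For any prescribed value $\kappa>2$, choose $x$ large and $\nu$ small so that $\kappa'>2$, and then choose $\eta$ to attain that value of $\kappa$. The identity in \eqref{eq:energy} gives $v_{k+1}\ge[1+(\kappa'-2)\eta f]\,v_k$. The mean-square auxiliary error therefore grows geometrically.

\section{Concluding remarks}\label{sec:conclusion}

We derived the tracking bounds of Gan, Chen and Wang from a one-step energy relation and one inequality averaged over pairs of sensors. In the proof of Theorem \ref{thm:q}, compression, noise and drift enter only through Lemma \ref{lem:energy}, while connectivity and excitation enter only through Lemma \ref{lem:pair}. The bound \eqref{eq:B} therefore holds for any other scheme whose adapted error satisfies \eqref{eq:energy} with $\eta\le\kappa<2$. Biased compressors and directed graphs are not covered, and it would be useful to find the corresponding energy relations for them.

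\end{document}
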